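\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Distribution of the Whole Peak Pattern\\
in the Discrete Fourier Transform Test at High Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
The discrete Fourier transform test counts the frequencies at which the spectrum of a bit sequence exceeds a threshold.
Iwasaki computed the variance of this count by assuming that the power spectrum is uniform on the simplex given by Parseval's theorem.
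We ask whether this model also predicts where the peaks are.
For independent fair bits and every sufficiently large fixed threshold, we prove that it does: the distribution of the whole peak pattern at the frequencies $0<j<n/2$ approaches that of the model in total variation.
At the threshold used in NIST SP800-22, we prove the same for a random set of frequencies of small but fixed density. The whole spectrum at that threshold is not covered.
We also show that the model fails if the quartile of every ordinate is recorded.
\end{abstract}

\section{Introduction}
A randomness test compares a statistic of a given sequence with the distribution that the statistic has for independent fair bits.
For the discrete Fourier transform test (DFTT) of NIST SP800-22 \cite{NIST}, this distribution has been hard to determine.
Given $x=(x_0,\dots,x_{n-1})\in\{-1,1\}^n$, the test proceeds in three steps.
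\begin{enumerate}
\item Compute $f_j=\sum_r x_re^{2\pi ijr/n}$ and the ordinates $I_j=|f_j|^2/n$.
\item Call $j$ a \emph{peak} if $I_j>t$, where $t=\log 20$.
\item Count the non-peaks in the lower half of the spectrum, and compare this number $N_1$ with a normal distribution.
\end{enumerate}
A typical ordinate is nearly exponential, so it gives a peak with probability close to $p=e^{-t}$.
However, the observed variance of $N_1$ is only about half of the binomial variance \cite{Kim,Pareschi}.
Following an explanation of Yamamoto et al.\ in terms of Parseval's theorem, Iwasaki \cite{Iwasaki} assumed, for $n=2m$, that $(I_0,\dots,I_{m-1})$ is uniform on
\begin{align}
\{I_j\geq0,\ \ I_0+\dots+I_{m-1}=m\}.
\end{align}
We call this the \emph{simplex model}.
It gives the variance $(0.95)(0.05)n/3.7903$, in close agreement with experiment.

That computation uses only two ordinates at a time, but the model says much more.
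For example, it says that all sets of frequencies of a given size are equally likely to be the set of peaks.
The ordinates themselves cannot follow the model in total variation, because they take finitely many values.
We ask whether the model becomes correct once each ordinate is reduced to the one bit that the DFTT retains.

Let $x$ be uniform on $\{-1,1\}^n$, let $m=\lceil n/2\rceil$, and let $\J=\{1,\dots,m-1\}$.
For a general threshold $t$, put $F_j=1$ if $I_j>t$ and $F_j=0$ otherwise.
Let $\nu$ be the distribution of the \emph{peak pattern} $(F_j)_{j\in\J}$, and let $\nu^*$ be its distribution under the simplex model.
For a signed measure $\mu$ on $\{0,1\}^\J$, we write $\mu_J$ for its marginal on $J\subset\J$ and $\|\mu\|$ for the sum of the absolute values of its masses.

\begin{thm}\label{main}
There is an absolute constant $c_0>0$ with the following property.
Fix $t\geq1$ and $0<\alpha\leq1$ with $\alpha e^{-t/2}\leq c_0$.
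Let $J$ contain each element of $\J$ independently with probability $\alpha$.
Then
\begin{align}
\E_J\|\nu_J-\nu^*_J\|\to0\qquad(n\to\infty).
\end{align}
In particular, $\|\nu-\nu^*\|\to0$ for every sufficiently large fixed $t$.
\end{thm}

Thus, at a high threshold, the number of sequences with a given peak pattern $F$ is $(1+o(1))2^n\nu^*(F)$, except for a set of patterns of $\nu^*$-probability $o(1)$.
Since $\nu^*$ is exchangeable, the positions of the peaks are asymptotically uniform given their number.
Any test based on the pattern can then be calibrated with the simplex model.
No condition on the divisors of $n$ is needed.
At $t=\log20$, the theorem applies to a positive proportion of the frequencies.
Our $c_0$ is very small, and we do not reach $\alpha=1$ at that threshold.

The closest earlier results that we know are the following.
Freedman and Lane \cite{FL} found the limiting empirical distribution of the Fourier coefficients.
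Fa\"y and Soulier \cite{FS} proved central limit theorems for sums of functions of the ordinates, under a smoothness condition on the input which excludes bits.
Davis and Mikosch \cite{DM} obtained a Poisson limit at thresholds $t=\log m+O(1)$, where the number of peaks stays bounded in probability.
Proposition 3.1 of \cite{Iwasaki} and the local limit theorem of Cook and Nguyen \cite{CN} concern a fixed number of frequencies.
In Theorem \ref{main}, the numbers of frequencies and of peaks are both proportional to $n$.

The simplex model is also what results from replacing the Fourier matrix with a random orthogonal matrix, a substitution that goes back to Marinari et al.\ \cite{MPR}.
It has recently been justified for limiting quantities of first-order algorithms and of high-temperature spin models \cite{GJKP,FMWW}.
For constraints with independent Gaussian coefficients, precise solution counts were obtained by Abbe et al.\ \cite{ALS}.
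Their proof averages over the matrix, which is fixed in our problem.

Section 2 explains the approach and treats the simplex model.
Section 3 derives Theorem \ref{main} from two estimates, which are proved in the appendices.
Section 4 gives two limitations of the approximation, and Section 5 concludes.

\section{Qualitative explanation based on Walsh coefficients}
Throughout, $t\geq1$, $p=e^{-t}$, and $n$ is larger than an absolute constant.
The letter $C$ denotes absolute constants which may change from line to line.
In particular, they do not depend on $t$.

For a signed measure $\mu$ on $\{0,1\}^\J$, define its Walsh coefficients by
\begin{align}
c_\mu(S)=\sum_F\mu(F)\prod_{j\in S}(F_j-p).
\end{align}
The products on the right are orthogonal for independent Bernoulli$(p)$ variables.
Hence the Cauchy--Schwarz inequality gives
\begin{align}
\left(\E_J\|\mu_J\|\right)^2\leq\sum_{k\geq0}\left(\frac{\alpha}{p(1-p)}\right)^k\sum_{|S|=k}c_\mu(S)^2.\label{walsh}
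\end{align}
The coefficient $c_{\nu^*}(S)$ depends only on $k=|S|$, and we denote it by $c_k^*$.
Put $\gamma_k=\E[(iZ)^k]$, where $Z$ is standard normal.

\begin{lem}\label{simplex}
For $1\leq k<m$, we have $|c_k^*|\leq(Cpt)^k(k/m)^{k/2}$.
For fixed $k$ and $t$, we have $m^{k/2}c_k^*\to(pt)^k\gamma_k$.
\end{lem}
\begin{proof}
The simplex model describes $m$ independent standard exponential variables conditioned to have sum $m$.
For one such variable $I$,
\[
\E[(1_{\{I>t\}}-p)e^{iuI}]=\frac{p(e^{iut}-1)}{1-iu}.
\]
By Fourier inversion,
\begin{align*}
c_k^*=p^k\,\frac{\int e^{-ium}(1-iu)^{-m}(e^{iut}-1)^k\,du}{\int e^{-ium}(1-iu)^{-m}\,du}.
\end{align*}
The denominator is asymptotic to $\sqrt{2\pi/m}$.
For $|u|\leq1$, the integrand of the numerator is bounded by $|tu|^ke^{-mu^2/4}$.
The range $|u|>1$ contributes at most $C2^k2^{-m/2}$, and $\sqrt m\,2^{-m/2}\leq(Ck/m)^{k/2}$.
This proves the bound.
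The limit follows by substituting $u=z/\sqrt m$.
\end{proof}

We would like similar information about $\nu$, for all orders $k$ up to $m-1$.
Define
\begin{align}
y_j=\sqrt{\frac2n}\sum_{r=0}^{n-1}x_r\left(\cos\frac{2\pi jr}{n},\ \sin\frac{2\pi jr}{n}\right)\in\R^2\qquad(j\in\J).
\end{align}
Then $I_j=|y_j|^2/2$, and $y=Ux$ for a matrix $U$ with orthonormal rows.
The characteristic function of $y$ is
\begin{align}
\phi(\xi)=\prod_{r=0}^{n-1}\cos\,(U^T\xi)_r .
\end{align}
We call the two-dimensional components $\xi_j$ the \emph{blocks} of $\xi$.
The symbol $|\cdot|$ denotes the Euclidean norm, and $\xi\cdot\eta$ is bilinear, also for complex vectors.

There are two difficulties.
\begin{itemize}
\item An ordinary Edgeworth expansion is useful only for small $k$, whereas (\ref{walsh}) requires cancellation in all $k$ factors even when $k$ is proportional to $n$.
\item The function $|\phi|$ returns to $1$ whenever $U^T\xi\in\pi\Z^n$. Such resonances matter because the Fourier transform of a sharp threshold decays slowly.
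\end{itemize}
We overcome both by summing over $S$ before estimating.
Few sets of frequencies can obstruct the cancellation, and few integer vectors have an almost sparse spectrum.
The next section states the estimates that express these facts.

\section{Quantitative analysis of the peak pattern}
\subsection{Two estimates}
Let $Y$ be standard normal in $\R^2$, and put $H(y)=1-e^{t-|y|^2/2}$ for $y\in\R^2$.
Then $j$ is a peak exactly when $H(y_j)>0$, and $H(Y)$ is uniform on $(1-e^t,1)$.
Fix a smooth nondecreasing function $\chi$ with $\chi(u)+\chi(-u)=1$ and $\chi(u)=0$ for $u\leq-\frac12$.
Define
\begin{align}
G_\ell(y)=\chi(2^\ell H(y)),\qquad g_0=G_0-p,\qquad g_\ell=G_\ell-G_{\ell-1}\quad(\ell\geq1).
\end{align}
By the symmetry of $\chi$, we have $\E G_\ell(Y)=p$ and $\E g_\ell(Y)=0$.

In the following propositions, $1\leq k<m$ and $\delta=k/n$.
A sum over $\mathbf j$ always runs over ordered tuples of distinct elements of $\J$.

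\begin{prop}\label{cancel}
For all $\ell_1,\dots,\ell_k\geq0$, with $R_s=2^{\ell_s}$,
\begin{align}
\left(\frac1{k!}\sum_{\mathbf j}\Big|\E\prod_{s=1}^kg_{\ell_s}(y_{j_s})\Big|^2\right)^{1/2}
\leq(Cp^{3/4})^k\prod_{s=1}^k\left(R_s^{-1/4}+R_s^{1/2}\delta^{4/5}\right).\label{canceleq}
\end{align}
\end{prop}

\begin{prop}\label{window}
We have
\begin{align}
\sum_{|S|=k}\Prob\{\,|H(y_j)|\leq\delta^{6/5}\text{ for all }j\in S\,\}\leq(Cp^{3/4}\delta^{1/5})^k.
\end{align}
\end{prop}

The first estimate deteriorates when many of the levels $\ell_s$ are large.
The second allows us to discard those terms.

\subsection{Analysis using a truncated expansion}
Let $L$ be the least integer with $n2^{-5L/6}<1$.
In this subsection we redefine $G_L$ as $1_{\{H>0\}}$, and $g_L$ accordingly.
Let $\mu_0(y)$ be the Bernoulli distribution with mean $G_0(y)$.
For $1\leq\ell\leq L$, let $\mu_\ell(y)$ have mass $g_\ell(y)$ at $1$ and $-g_\ell(y)$ at $0$.
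Then
\begin{align}
\nu=\sum_{(\ell_j)\in\{0,\dots,L\}^\J}\E\bigotimes_{j\in\J}\mu_{\ell_j}(y_j).\label{expansion}
\end{align}
We truncate this sum in the manner of Brun's sieve.
Call a list of levels \emph{admissible} if
\begin{align}
\#\{j:\ell_j\geq\ell\}\leq n2^{-5\ell/6}\qquad(1\leq\ell\leq L),\label{adm}
\end{align}
and let $\tilde\nu$ be the sum of the admissible terms of (\ref{expansion}).
An admissible list never contains the level $L$.

\begin{lem}\label{trunc}
If $c_0$ is small enough, then under the conditions of Theorem \ref{main}, $\E_J\|\nu_J-\tilde\nu_J\|\leq Cn^{-1/5}$.
\end{lem}
\begin{proof}
For each $y$, the sequence $G_0(y),\dots,G_L(y)$ is monotone.
Hence, for $\ell\geq1$,
\[
\sum_{\ell'\geq\ell}\|\mu_{\ell'}(y)\|=2|G_L(y)-G_{\ell-1}(y)|\leq1_{\{|H(y)|\leq2^{-\ell}\}}.
\]
For an inadmissible list, let $\ell$ be the largest level at which (\ref{adm}) fails, and let $S=\{j:\ell_j\geq\ell\}$.
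Once $\ell$, $S$ and the levels on $S$ are fixed, every other level ranges freely over $\{0,\dots,\ell-1\}$.
Summing over those levels gives a probability measure.
Moreover, the marginal on $J$ of the resulting term vanishes unless $S\subset J$.
Thus
\[
\E_J\|\nu_J-\tilde\nu_J\|\leq\sum_{\ell=1}^L\ \sum_{k>n2^{-5\ell/6}}\alpha^k\sum_{|S|=k}\Prob\{\,|H(y_j)|\leq2^{-\ell}\text{ for all }j\in S\,\}.
\]
Here $2^{-\ell}<(k/n)^{6/5}$, and each $k$ occurs for at most $Ck$ values of $\ell$.
By Proposition \ref{window}, the right side is at most $\sum_kCk\,(Cc_0)^k(k/n)^{1/5}$.
\end{proof}

Next we bound the Walsh coefficients of $\tilde\nu$.
Since $\mu_\ell(y)$ has total mass zero for $\ell\geq1$, we have $c_{\tilde\nu}(\emptyset)=1$ and
\begin{align}
c_{\tilde\nu}(\{j_1,\dots,j_k\})=\sum_{(\ell_1,\dots,\ell_k)\text{ admissible}}\E\prod_{s=1}^kg_{\ell_s}(y_{j_s}).\label{coef}
\end{align}
If $R$ is the $s$-th largest of $R_1,\dots,R_k$ in an admissible list, then $R\leq(n/s)^{6/5}$.
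Therefore
\[
R^{-1/4}+R^{1/2}\delta^{4/5}\leq R^{-1/6}\left(1+(k/s)^{4/5}\right).
\]
Because $\prod_s(1+(k/s)^{4/5})\leq(2e)^k$, for admissible lists the right side of (\ref{canceleq}) is at most
\begin{align}
(Cp^{3/4})^k\prod_{s=1}^k2^{-\ell_s/6}.\label{summable}
\end{align}
By Minkowski's inequality and Lemma \ref{simplex}, we obtain
\begin{align}
\sum_{|S|=k}|c_{\tilde\nu}(S)-c_k^*|^2\leq(Cp^{3/2})^k\qquad(1\leq k<m).\label{dominate}
\end{align}

\subsection{Coefficients of fixed order}
\begin{lem}\label{fixed}
For fixed $k\geq1$ and $t$, the left side of (\ref{dominate}) tends to $0$.
\end{lem}
\begin{proof}
Implied constants in this proof may depend on $k$ and $t$.
Fix $\ell$ and put $g=G_\ell-p$.
For large $n$, all lists of length $k$ with levels at most $\ell$ are admissible.
Their contribution to (\ref{coef}) is $c(S):=\E\prod_{j\in S}g(y_j)$.
By (\ref{summable}),
\begin{align}
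\sum_{|S|=k}|c_{\tilde\nu}(S)-c(S)|^2=O(2^{-\ell/3}).\label{tail}
\end{align}

We now let $n\to\infty$ with $\ell$ fixed.
The function $g$ is a constant plus a smooth function of compact support.
So $g(y)=\int e^{i\xi\cdot y}\hat g(d\xi)$ for an even signed measure $\hat g$ with all absolute moments finite, and $c(S)=\int\phi\,d\hat g^{\otimes S}$.
For $\xi$ supported on $S$, the polynomials $P_d(\xi)=n^{d-1}\sum_r(U^T\xi)_r^{2d}$ satisfy $0\leq P_d\leq(2k)^{d-1}|\xi|^{2d}$.
Using $\log\cos u=-u^2/2-u^4/12-\cdots$, we get, uniformly in $S$ and $|\xi|\leq n^{1/10}$,
\[
\phi(\xi)=e^{-|\xi|^2/2}\Big(\sum_{0\leq s\leq k/2}n^{-s}\Pi_s(\xi)+O\big(n^{-(k+1)/2}(1+|\xi|)^{O(1)}\big)\Big).
\]
Here $\Pi_s$ has bounded coefficients and degree at most $4s$, and its part of degree $4s$ is $(-P_2/12)^s/s!$.
The range $|\xi|>n^{1/10}$ contributes less than any power of $n^{-1}$ to the integrals.

The measure $e^{-|\xi_j|^2/2}\hat g(d\xi_j)$ annihilates constants and linear functions.
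Thus only monomials of degree at least two in every block survive.
This forces $s=k/2$ and degree exactly two in every block.
Hence $c(S)=O(n^{-k/2})$ uniformly in $S$, and $c(S)=o(n^{-k/2})$ if $k$ is odd.

For all but $O(n^{k-1})$ sets $S$, a relation $\pm j_1\pm j_2\pm j_3\pm j_4\equiv0\pmod n$ among elements of $S$ holds only when its terms cancel in pairs.
For those sets,
\[
P_2(\xi)=3\Big(\sum_j|\xi_j|^2\Big)^2-\frac32\sum_j|\xi_j|^4 .
\]
If $k=2s$, the surviving term is therefore $(-\frac14)^s\frac{k!}{s!}\prod_j|\xi_j|^2$.
Also
\[
\int|\xi_j|^2e^{-|\xi_j|^2/2}\hat g(d\xi_j)=-\E\Delta g(Y)=-2\kappa_\ell,\qquad
\kappa_\ell:=\E\big[G_\ell(Y)(|Y|^2/2-1)\big].
\]
It follows that $m^{k/2}c(S)\to\kappa_\ell^k\gamma_k$ uniformly over those sets.
The other sets contribute $O(1/n)$ to the sum of squares.
By (\ref{tail}) and Lemma \ref{simplex}, the upper limit of the left side of (\ref{dominate}) is $O(2^{-\ell/3}+|\kappa_\ell^k-(pt)^k|^2)$, with a constant independent of $\ell$.
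Finally, $\kappa_\ell\to pt$ as $\ell\to\infty$.
\end{proof}

\subsection{Derivation of Theorem \ref{main}}
Apply (\ref{walsh}) to $\mu=\tilde\nu-\nu^*$.
The term $k=0$ vanishes.
By (\ref{dominate}), the $k$-th term is at most $(C\alpha p^{1/2})^k$, which is at most $2^{-k}$ if $c_0$ is small.
By Lemma \ref{fixed}, each term tends to $0$.
Hence $\E_J\|\tilde\nu_J-\nu_J^*\|\to0$.
Together with Lemma \ref{trunc}, this proves the theorem.

\section{Limits of the approximation}
\subsection{Independent peaks}
The simplex model in Theorem \ref{main} cannot be replaced with independent Bernoulli$(p)$ variables.
Let $Z_J=\sum_{j\in J}(F_j-p)/\sqrt{|J|p(1-p)}$, where $|J|/m\to\alpha$.
By Lemma \ref{simplex}, under $\nu^*$ the fourth moment of $Z_J$ is bounded and
\begin{align}
\E Z_J^2\to1-\frac{\alpha pt^2}{1-p}.\label{deficit}
\end{align}
For independent variables, the fourth moment is bounded and the second moment is $1$.
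So the total variation distance between the two models stays away from zero.
For $\alpha=1$ and $t=\log20$, the right side of (\ref{deficit}) is about $2/3.7903$, the value found in \cite{Iwasaki}.

\subsection{Two bits per frequency}
\begin{prop}
For each $j\in\J$, record which quartile of the standard exponential distribution contains $I_j$.
Under the simplex model, the probability that this record is produced by some $x\in\{-1,1\}^n$ is $O(n^{-1/2})$.
\end{prop}
\begin{proof}
The record is invariant under cyclic shifts of $x$.
By Burnside's lemma, at most $2^n/n+2^{n/2}$ records occur.
Under the simplex model, the density of $(I_j)_{j\in\J}$ relative to independent exponentials is at most $e^m(m-1)!/m^{m-1}\leq e\sqrt m$.
So each record has probability at most $e\sqrt m\,4^{1-m}\leq C\sqrt n\,2^{-n}$.
\end{proof}

\section{Conclusion}
At every sufficiently high fixed threshold, the simplex model gives the asymptotic distribution of the whole peak pattern of a random bit sequence.
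In this sense, Parseval's theorem accounts for all the dependence among the peaks.
At the threshold of NIST SP800-22, we have proved this only for a random set of frequencies of small fixed density.
We expect it to hold there for the whole spectrum, but our estimates lose a constant factor per frequency and do not decide the question.

\appendix
\section{Three counting lemmas}
In both appendices we fix $1\leq k<m$ and put
\[
\delta=\frac kn<\frac12,\qquad Q_0=\delta^{-2/5},\qquad\lambda=\frac1{400Q_0^2},\qquad D(\xi)=\dist(U^T\xi,\pi\Z^n).
\]
The function $D$, defined for real $\xi$, is even and subadditive, and $D(\xi)\leq|\xi|$.

\subsection{The volume of resonances}
The first lemma is where the arithmetic of the Fourier matrix enters.
Comparison with a sparse random vector is a device of Hal\'asz \cite{Halasz} and Kahn et al.\ \cite{KKS}.
High-order differencing is used for fixed numbers of frequencies in \cite{CN}, and the rigidity of integer sequences with a spectral gap is studied in \cite{BSW}.

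We need the following case of the Brascamp--Lieb inequality in Ball's form \cite{Ball}.
If $b_1,\dots,b_n\in\R^d$ satisfy $\sum_rb_rb_r^T=\mathrm{Id}$ and $|b_r|^2=\gamma$ for all $r$, then every integrable $\Psi\geq0$ satisfies
\begin{align}
\int_{\R^d}\prod_r\Psi(b_r\cdot\xi)^\gamma\,d\xi\leq\Big(\gamma^{-1/2}\int_\R\Psi\Big)^d.\label{BL}
\end{align}

\begin{lem}\label{resonance}
Let $0\leq h\leq k$ and $Q_1,\dots,Q_h\geq Q_0$.
With $\xi$ supported on $\{j_1,\dots,j_h\}$,
\[
\frac{Q_0^{-2h}}{h!}\sum_{\mathbf j}\int_{|\xi_{j_s}|\leq3Q_s\ \forall s}e^{-\lambda D(\xi)^2}d\xi\leq C^k\prod_{s=1}^h\left(\frac{Q_s^2}{Q_0^2}+\frac1\delta\right).
\]
\end{lem}
\begin{proof}
Let $x'$ have independent entries, equal to $2$ and to $-2$ with probability $\lambda/8$ each, and to $0$ otherwise.
The characteristic function of $y'=Ux'$ is $\psi(\xi)=\prod_r(1-\frac\lambda2\sin^2(U^T\xi)_r)$, so
\[
e^{-\lambda D^2}\leq\psi\leq e^{-\lambda D^2/5}.
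\]
Take a nonnegative Schwartz function on $\R^2$ which is at least $1$ on the disc of radius $3$ and whose Fourier transform is supported in the unit disc.
Using products of its dilates, first in $\xi$ and then in $y'$, gives
\begin{align}
C^{-h}\int_{|\xi_{j_s}|\leq3Q_s}\psi\ \leq\ \Big(\prod_sQ_s^2\Big)\Prob\{|y'_{j_s}|\leq1/Q_s\ \forall s\}\ \leq\ C^h\int_{|\xi_{j_s}|\leq Q_s}\psi.\label{esseen}
\end{align}
Let $M(Q)=\#\{j:|y'_j|\leq1/Q\}$.
The sum over $\mathbf j$ of the probability in (\ref{esseen}) is at most $\E\prod_sM(Q_s)$.
By H\"older's inequality and $k^h/h!\leq e^k$, it suffices to prove
\begin{align}
\left(\E M(Q)^k\right)^{1/k}\leq C(k+nQ_0^2/Q^2)\qquad(Q\geq Q_0).\label{moment}
\end{align}
Since $M$ is nonincreasing and $nQ_0^2\delta^2\leq k$, we may assume $Q\leq1/\delta$.

The polynomials $P_1(z)=z-1$ and $P_2(z)=z^{2^{42}}+1$ are coprime.
Fix an open arc around $e^{i\pi/2^{42}}$ on which both have modulus at most $2^{-40}$.
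For $q\in\Z/n\Z$, let $\J_q$ be the set of $j$ such that $e^{2\pi iqj/n}$ is in this arc.
We claim that for $S\subset\J_q$ with $1\leq|S|=d\leq k$,
\begin{align}
\Prob\{|y'_j|\leq1/Q\ \forall j\in S\}\leq C^k(Q_0/Q)^{2d}.\label{arc}
\end{align}
By (\ref{esseen}), we must bound the integral of $\psi$ over $\{\xi\in(\R^2)^S:|\xi_j|\leq Q\}$ by $C^kQ_0^{2d}$.
This set has volume at most $(\pi/\delta^2)^k$, so the part where $\psi\leq\delta^{2k}$ contributes at most $\pi^k$.
On the remaining part,
\[
D(\xi)^2\leq10\lambda^{-1}k\log(1/\delta)\leq Cn\delta^{1/5}\log(1/\delta).
\]

For such a $\xi$, let $\pi a$ be a point of $\pi\Z^n$ nearest to $u=U^T\xi$.
Let $\mathsf T$ be the cyclic shift by $q$, and let $N=\lceil\frac1{40}\log_2(1/\delta)\rceil$.
For $P=P_1$ or $P_2$, the choice of $\J_q$ gives $|P(\mathsf T)^Nu|\leq\delta|u|\leq\sqrt k$.
Since $P(\mathsf T)$ has operator norm at most $2$,
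\[
\pi|P(\mathsf T)^Na|\leq\sqrt k+2\delta^{-1/40}D(\xi).
\]
The vector $P(\mathsf T)^Na$ has integer entries, so at most $Cn\delta^{3/20}\log(1/\delta)$ of them are nonzero.
There are rational polynomials $A_1,A_2$ of degree at most $CN$ with $A_1P_1^N+A_2P_2^N=1$.
Evaluating this identity at $\mathsf T$ and applying it to $a$, we find that $a$ has at most
\[
Cn\delta^{3/20}\log^2(1/\delta)\leq Cn\delta^{1/10}
\]
nonzero entries.

Now put $\gamma=2d/n$ and $\Psi(v)=e^{-\lambda v^2/(5\gamma)}+Q^{-1}e^{-v^2/(\gamma Q^2)}$.
Use the first term of $\Psi$ where $a_r=0$ and the second elsewhere.
This gives
\[
\prod_r\Psi(u_r)^\gamma\geq e^{-\lambda D(\xi)^2/5}\,Q^{-Cd\delta^{1/10}}e^{-d}\geq C^{-k}\psi(\xi).
\]
Since $\gamma^{-1/2}\int\Psi\leq CQ_0$, inequality (\ref{BL}) for the columns of $U$ restricted to $S$ proves (\ref{arc}).

Let $M_q$ count the $j\in\J_q$ with $|y'_j|\leq1/Q$.
Expand $M_q^k$ in falling factorials.
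The coefficient of order $d$ is a Stirling number, which is at most $\binom kdk^{k-d}$.
So (\ref{arc}) gives $\E M_q^k\leq C^k(k+nQ_0^2/Q^2)^k$.
If the order of $j$ in $\Z/n\Z$ exceeds a suitable constant, then $j\in\J_q$ for at least a fixed proportion of all $q$.
Only boundedly many $j$ have smaller order.
Hence $M(Q)\leq C+\frac Cn\sum_qM_q$, and (\ref{moment}) follows from Minkowski's inequality.
\end{proof}

\subsection{Short resonances}
The next lemma uses Maurey's empirical method, as applied to Fourier matrices in \cite{RV}.

\begin{lem}\label{maurey}
There are an absolute constant $C_0$ and a set $\mathcal A\subset\Z^n$ with $|\mathcal A|\leq C^k$ such that the following holds.
If a real $\xi$ has at most $2k$ nonzero blocks and $|\xi|\leq4Q_0\sqrt k$, then some $a\in\mathcal A$ satisfies $|U^T\xi-\pi a|\leq C_0(D(\xi)+\sqrt k)$.
\end{lem}
\begin{proof}
The $\ell^1$ norm of $\xi$ is at most $8Q_0k$.
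So $u=U^T\xi$ is a convex combination of the rows of $U$ multiplied by $\pm8Q_0k$.
There are at most $2n$ such vectors, and the squares of their entries are at most $128k\delta^{1/5}$.
If $k\delta^{1/10}<1$, this bound is less than $128n^{-1/11}\leq1$, and $\mathcal A=\{0\}$ works.

Otherwise, let $u'$ be the average of $N=\lceil k\delta^{1/10}\rceil$ independent samples from the convex combination.
By Hoeffding's inequality,
\[
\E|u_r-u'_r|^{20}\leq C(k\delta^{1/5}/N)^{10}\leq C\delta.
\]
Hence some outcome satisfies $\sum_r|u_r-u_r'|^{20}\leq Ck$.
Let $a$ be the rounding of $u'/\pi$ to a nearest integer vector.
If $\dist(u_r,\pi\Z)\leq\frac12$ and $|u_r-u'_r|\leq1$, then $\pi a_r$ is the multiple of $\pi$ nearest to $u_r$.
In any case $|u_r-\pi a_r|\leq|u_r-u'_r|+\pi/2$.
Therefore
\[
|u_r-\pi a_r|^2\leq C\left(\dist(u_r,\pi\Z)^2+|u_r-u'_r|^{20}\right),
\]
and we sum over $r$.
The number of possible averages $u'$, over all $\xi$, is at most
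\[
\binom{2n+N}{N}\leq(3e\delta^{-11/10})^{2k\delta^{1/10}}\leq C^k.\qedhere
\]
\end{proof}

\subsection{Sets on which a flat operator is large}
The last lemma is proved by exposing a set in random order, as in Radhakrishnan's proof of Bregman's theorem \cite{Rad}.

\begin{lem}\label{count}
Let $\Omega$ have $N$ elements, and let $A$ be a linear map on $(\R^{16})^\Omega$ of operator norm at most $1$.
Suppose that its $16\times16$ blocks $A_{\omega\omega'}$ have norm at most $\sqrt{K/N}$ and that $A_{\omega\omega}=0$.
Let $l\geq1$, and let $d_\omega\geq0$ satisfy $\sum_\omega d_\omega\leq Kl$.
Then
\[
\sum_{|W|=l}\ \max_{\substack{v\text{ supported on }W\\|v|^2\leq Kl}}\ \prod_{\omega\in W}\left(d_\omega+|(Av)_\omega|^2\right)\leq C^l,
\]
where $C$, here and in the proof, depends only on $K$.
\end{lem}
\begin{proof}
Put $\varepsilon=l/N$.
Consider lists $(\omega_1,z_1),\dots,(\omega_l,z_l)$ with distinct $\omega_s\in\Omega$, with $z_s\in\Z^{16}$, and with $\sum|z_s|^2\leq2(K+16)l$.
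Let $z^{<s}$ be the vector with value $z_{s'}$ at $\omega_{s'}$ for $s'<s$, and zero elsewhere.
Give the list the weight
\[
\prod_{s=1}^l\left(d_{\omega_s}+\varepsilon+|(Az^{<s})_{\omega_s}|^2\right).
\]
There are at most $C^l$ choices of $(z_s)$.
Summing over $\omega_l$, then $\omega_{l-1}$, and so on, gives a factor of at most $Cl$ each time.
So the total weight of all lists is at most $(Cl)^l$.

Fix $W$ and $v$ for which the product in the lemma is nonzero.
Round the coordinates of $v$ independently and without bias to adjacent integers.
Order $W$ by independent uniform times $\theta_\omega\in[0,1]$.
This produces a random list of the above kind, and each list has probability at most $1/l!$.

Let $V_\omega=(Az^{<s})_\omega$, where $\omega=\omega_s$.
Given $\theta_\omega=\theta$, it is a sum of independent vectors.
Its conditional mean is $\bar V=\theta(Av)_\omega$, and the conditional mean of $|V_\omega-\bar V|^2$ is at most $C\varepsilon$.
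Also
\[
\theta^2\left(d_\omega+|(Av)_\omega|^2\right)\leq2\left(d_\omega+\varepsilon+|V_\omega|^2\right)\left(1+|V_\omega-\bar V|^2/\varepsilon\right).
\]
Taking logarithms and using $\E\log\theta=-1$, we get
\[
\E\log\left(d_\omega+\varepsilon+|V_\omega|^2\right)\geq\log\left(d_\omega+|(Av)_\omega|^2\right)-C.
\]
By Jensen's inequality, the product in the lemma is at most $C^l$ times the expected weight.
It is therefore at most $C^l/l!$ times the total weight of the lists on $W$.
Summing over $W$ gives $C^l(Cl)^l/l!$, as required.
\end{proof}

\section{Proof of Propositions \ref{cancel} and \ref{window}}
For real $u,u'$, we have
\begin{align}
|\cos(u+iu')|\leq\exp\left(0.55u'^2-0.02\dist(u,\pi\Z)^2\right).\label{cos}
\end{align}
Indeed, the square of the left side is $\cosh^2u'-\sin^2u$.
This is at most $e^{u'^2-(\sin^2u)/3}$ if $|u'|\leq1$, and at most $e^{1.1u'^2-0.1}$ otherwise.
Moreover, $\sin^2u\geq0.4\dist(u,\pi\Z)^2$.

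\subsection{Cancellation near one resonance}
For $|S|=k$ and $w,\eta\in(\mathbb C^2)^S$, put
\[
\Phi_w(\eta)=\phi(w+\eta)e^{w\cdot\eta+\eta\cdot\eta/2}.
\]
For $z\in(\Z^2)^S$, define
\[
X(S,z)=\sup_{w,\partial}\ e^{-0.6|\im w|^2}\,|\partial\Phi_w(0)|\prod_{j\in S}(1+|w_j|)^{-2}.
\]
Here $\re w$ ranges over $z+[-\frac12,\frac12]^{2k}$, $\im w$ is arbitrary, and $\partial$ ranges over the partial derivatives in $\eta$ of order exactly two in each block.
For $a\in\Z^n$, write $z\sim a$ if $|U^Tz-\pi a|\leq(2C_0+1)(D(z)+\sqrt k)$, and put
\[
X_a(S)=\sum_{z\in(\Z^2)^S,\ z\sim a}e^{D(z)^2/200}X(S,z).
\]

\begin{lem}\label{one}
For every $a\in\Z^n$, we have $\sum_{|S|=k}X_a(S)^2\leq C^k$.
For every $a$ and $S$, we also have $\sum_{z\sim a}e^{-D(z)^2/200}\leq C^k$.
\end{lem}
\begin{proof}
Put $\hat a=\pi Ua$.
For $z\sim a$ and $w$ as above, put
\[
B=\left\lceil1+(D(z)^2+|\im w|^2)/k\right\rceil,\qquad\sigma=U^Tw-\pi a.
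\]
Since $w-\hat a=U\sigma$, we have $|w-\hat a|^2\leq|\sigma|^2\leq CBk$.
In particular, for given $S$ and $B$ there are at most $(CB)^k$ choices of $z$.
Taking $w=z$ and summing over $B$ proves the second assertion.
For the first assertion we fix $B$.
Factors $e^{Ck\sqrt B}$, which include $(CB)^{Ck}$, will be harmless.

\emph{Expansion.}
With $\tau=U^T\eta$,
\[
\Phi_w(\eta)=\pm e^{\hat a\cdot\eta}\prod_r\left(\cos\sigma_r+\rho_r(\tau_r)\right),\qquad
\rho_r(\tau_r)=\cos(\sigma_r+\tau_r)e^{\sigma_r\tau_r+\tau_r^2/2}-\cos\sigma_r.
\]
Since $\rho_r(0)=0$ and $\partial$ has total order $2k$,
\[
\partial\Phi_w(0)=\pm\sum_{|T|\leq2k}M_T\prod_{r\notin T}\cos\sigma_r,\qquad
M_T=\partial\Big[e^{\hat a\cdot\eta}\prod_{r\in T}\rho_r(\tau_r)\Big]_{\eta=0}.
\]
We have $D(\re w)^2\geq(D(z)^2-k)/2$, and the indices in $T$ contribute at most $Ck$ to $D(\re w)^2$.
Hence (\ref{cos}) gives
\begin{align}
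e^{D(z)^2/200-0.6|\im w|^2}\prod_{r\notin T}|\cos\sigma_r|\leq C^ke^{-Bk/200}.\label{gain}
\end{align}

\emph{Two bounds for $M_T$.}
Since $e^{u^2/2}\cos u=1+O(u^4)$ near zero,
\[
|\rho_r(\tau_r)|\leq C(|\sigma_r|+|\tau_r|)^4e^{|\sigma_r|+|\tau_r|+|\sigma_r\tau_r|+|\tau_r|^2/2}.
\]
(If $|\sigma_r|+|\tau_r|>1$, this is immediate from the definition.)
Cauchy's estimate, with radius $(1+|\hat a_j|)^{-1}$ for both coordinates of block $j$, gives
\begin{align}
|M_T|\leq e^{Ck\sqrt B}\prod_{j\in S}(1+|\hat a_j|)^2\max_{|\eta|^2\leq2k}\prod_{r\in T}\left(|\sigma_r|+|(U^T\eta)_r|\right)^4.\label{b1}
\end{align}

On the other hand, let $\epsilon_r$ be fair signs and $Z_r$ standard normal variables, all independent.
Then
\[
\rho_r(\tau_r)=\E\big[e^{i\epsilon_r\sigma_r}e^{(\sigma_r+i\epsilon_r+Z_r)\tau_r}\big]-\cos\sigma_r.
\]
So $\prod_{r\in T}\rho_r(\tau_r)$ is the expectation of a combination of exponentials $e^{(Uv)\cdot\eta}$, with total coefficient at most $\prod_{r\in T}2e^{|\sigma_r|}$ in absolute value.
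Each $v$ is supported on $T$, and $|v|^2\leq C(Bk+\sum_{r\in T}Z_r^2)$.
The $k$-th moment of this upper bound is at most $(CBk)^k$.
Differentiating the exponentials and rescaling $v$, we obtain
\begin{align}
|M_T|\leq e^{Ck\sqrt B}\max_{v\in\mathbb C^T,\ |v|^2\leq k}\ \prod_{j\in S}\left(|\hat a_j|+|(Uv)_j|\right)^2.\label{b2}
\end{align}

We take the geometric mean of (\ref{b1}) and (\ref{b2}).
Since $\prod_{j\in S}(1+|\hat a_j|)\leq e^{Ck\sqrt B}\prod_{j\in S}(1+|w_j|)$,
\begin{align}
\frac{|M_T|}{\prod_{j\in S}(1+|w_j|)^2}\leq e^{Ck\sqrt B}\max_{v,\eta}\prod_{j\in S}\left(\min(1,|\hat a_j|)+|(Uv)_j|\right)\prod_{r\in T}\left(|\sigma_r|+|(U^T\eta)_r|\right)^2.\label{b3}
\end{align}

\emph{Summation over $S$.}
If the value $B$ occurs at all, fix one pair $(S^0,w^0)$ for which it does, with corresponding vector $\sigma^0$.
Then
\[
\sum_{j\in\J}\min(1,|\hat a_j|^2)\leq k+|\hat a-w^0|^2\leq CBk.
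\]
For any other pair $(S,w)$ with this $B$, we have $|w-w^0|^2\leq CBk$ and
\[
\sigma=\sigma'+U^Tu,\qquad\sigma'=\sigma^0-U^T(w^01_{S^0\setminus S}),\qquad u=(w-w^0)1_S.
\]
Both $|\sigma'|^2$ and $|u|^2$ are at most $CBk$.
The vector $\sigma'$ depends only on $S\cap S^0$, for which there are $2^k$ choices.
Fix one, and put $d_j=\min(1,|\hat a_j|^2)/B$ and $d'_r=|\sigma'_r|^2/B$.
Each family has sum at most $Ck$.

Let $X_{a,B}(S)$ be defined like $X_a(S)$, with the suprema restricted to the given $B$.
By (\ref{gain}) and (\ref{b3}), after rescaling $u$,
\[
X_{a,B}(S)\leq e^{Ck\sqrt B-Bk/200}\sum_{|T|\leq2k}\max_{u,\eta,v}\prod_{j\in S}\left(d_j+|(Uv)_j|^2\right)^{1/2}\prod_{r\in T}\left(d'_r+|(U^Tu)_r|^2+|(U^T\eta)_r|^2\right).
\]
Here $u,\eta$ are supported on $S$, $v$ is supported on $T$, and all three have squared norm at most $Ck$.

Squaring introduces a second copy $T',u',\eta',v'$, and the two factors at $j$ have product at most $d_j+|(Uv)_j|^2+|(Uv')_j|^2$.
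Apply Lemma \ref{count} to
\[
\Omega=\J\sqcup\Z/n\Z\sqcup\Z/n\Z,\qquad W=S\sqcup T\sqcup T',\qquad k\leq|W|\leq5k,
\]
and to the map
\[
A(u,\eta,u',\eta';\,v;\,v')=(Uv,Uv';\ U^Tu,U^T\eta;\ U^Tu',U^T\eta').
\]
We regard complex coordinates as pairs of real ones and pad with zeros, so that each point of $\Omega$ carries $\R^{16}$.
This map has norm at most $1$, zero diagonal blocks, and blocks of norm at most $\sqrt{2/n}$.
We conclude that
\[
\Big(\sum_SX_{a,B}(S)^2\Big)^{1/2}\leq e^{Ck\sqrt B-Bk/200}.
\]
Since $X_a\leq\sum_BX_{a,B}$, summing over $B$ completes the proof.
\end{proof}

\subsection{Summation over all resonances}
\begin{lem}\label{all}
Let $Q_1,\dots,Q_k\geq1$.
For each $\mathbf j$, let $S=\{j_1,\dots,j_k\}$, and let $z$ range over the points of $(\Z^2)^S$ with $|z_{j_s}|\leq Q_s$ for all $s$.
Then
\begin{align}
\Big(\frac1{k!}\sum_{\mathbf j}\Big(\sum_zX(S,z)\Big)^2\Big)^{1/2}&\leq C^k\prod_{s=1}^k\left(Q_s^{5/4}+Q_s^2\delta^{4/5}\right),\label{l2}\\
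\frac1{k!}\sum_{\mathbf j}\sum_ze^{-D(z)^2/100}&\leq C^k\prod_{s=1}^k\left(\delta^{-1}+Q_s^2\delta^{4/5}\right).\label{l1}
\end{align}
\end{lem}
\begin{proof}
Reorder so that $Q_s>Q_0$ exactly for $1\leq s\leq h$.
On the left sides, enlarge the other $Q_s$ to $Q_0$.
Fix $\mathbf j'=(j_1,\dots,j_h)$, and divide the space of these $h$ blocks into cubes of side $Q_0$.
For a cube $\zeta$, consider all $z$ whose first $h$ blocks lie in $\zeta$, over all choices of $j_{h+1},\dots,j_k$.
Discard $\zeta$ if there are none.
Otherwise, let $z^\zeta$ minimize $D$ among them, and let $\pi a^\zeta$ be a point of $\pi\Z^n$ nearest to $U^Tz^\zeta$.

For any of these $z$, the difference $z-z^\zeta$ satisfies the hypotheses of Lemma \ref{maurey}, and $D(z-z^\zeta)\leq2D(z)$.
Hence $z\sim a$ for some $a\in a^\zeta+\mathcal A$.
Consequently,
\[
\sum_zX(S,z)\leq\sum_\zeta e^{-D(z^\zeta)^2/200}\sum_{a\in a^\zeta+\mathcal A}X_a(S).
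\]
Put $\Theta(\mathbf j')=\sum_\zeta e^{-D(z^\zeta)^2/200}$.
The vectors $a^\zeta$ do not depend on the remaining elements of $S$.
So Minkowski's inequality and Lemma \ref{one} give
\begin{align}
\sum_{S\supset\mathbf j'}\Big(\sum_zX(S,z)\Big)^2\leq C^k\Theta(\mathbf j')^2.\label{t1}
\end{align}
In the same way, the second assertion of Lemma \ref{one} gives, for each $S\supset\mathbf j'$,
\begin{align}
\sum_ze^{-D(z)^2/100}\leq C^k\Theta(\mathbf j').\label{t2}
\end{align}

The retained cubes lie in $\{|\xi_{j_s}|\leq3Q_s\}$.
For $\xi\in\zeta$, extended by zero, we have $D(\xi)\leq D(z^\zeta)+3Q_0\sqrt k$, and so $\lambda D(\xi)^2\leq D(z^\zeta)^2/200+k$.
Counting the cubes and applying Lemma \ref{resonance}, respectively, we obtain
\[
\max_{\mathbf j'}\Theta(\mathbf j')\leq C^k\prod_{s=1}^h\frac{Q_s^2}{Q_0^2},\qquad
\frac1{h!}\sum_{\mathbf j'}\Theta(\mathbf j')\leq C^k\prod_{s=1}^h\left(\frac{Q_s^2}{Q_0^2}+\frac1\delta\right).
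\]
Each pair $(\mathbf j',S)$ comes from $(k-h)!$ tuples $\mathbf j$, and $(k-h)!/k!\leq1/h!$.
For $Q>Q_0$,
\[
\frac Q{Q_0}\left(\frac{Q^2}{Q_0^2}+\frac1\delta\right)^{1/2}\leq Q^2\delta^{4/5}+QQ_0^{1/4}\leq Q^2\delta^{4/5}+Q^{5/4}.
\]
Thus (\ref{l2}) follows from (\ref{t1}) and $\sum\Theta^2\leq\max\Theta\cdot\sum\Theta$.
Finally, there are at most $n^{k-h}/(k-h)!\leq e^k\delta^{h-k}$ sets $S\supset\mathbf j'$, so (\ref{l1}) follows from (\ref{t2}).
\end{proof}

\subsection{Fourier representation of the threshold}
We treat three kinds of radial functions $G$ together, each with a scale $R$:
\begin{itemize}
\item $G=G_0$, with $R=1$;
\item $G=g_\ell$ for $\ell\geq1$, with $R=2^\ell$;
\item $G=\chi_1(RH)$, with $R=\delta^{-6/5}$, where $\chi_1\geq0$ is a fixed smooth function equal to $1$ on $[-1,1]$ and supported in $[-1.1,1.1]$.
\end{itemize}
Let $b=\sqrt{2t}$, let $\beta$ be uniform on the circle of radius $b$, and put $\mathcal I(y)=\E_\beta e^{-\beta\cdot y}$.
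Write $G/\mathcal I=\int\Gamma(\xi)e^{i\xi\cdot y}d\xi$, so that
\begin{align}
G(y)=\E_\beta\int\Gamma(\xi)e^{iw\cdot y}d\xi,\qquad w=\xi+i\beta.\label{rep}
\end{align}
We claim that
\begin{align}
|\Gamma(\xi)|\leq(2t)^Cp^2A_R(|\xi|),\qquad A_R(u):=R^{-1}(1+u)^{-1/2}(1+u/R)^{-4}.\label{decay}
\end{align}

On the support of $G$ we have $H\geq-\frac12$, and hence $|y|\geq\max(1,b-C/b)$.
There
\[
1/\mathcal I(y)\leq C\sqrt{b|y|}\,e^{-b|y|}=Cp^2\sqrt{b|y|}\,e^{-b(|y|-b)}.
\]
A derivative of $\mathcal I$ of order $d$ is bounded by $b^d\mathcal I$.
For $G=G_0$, all derivatives of $G/\mathcal I$ up to order six therefore have $L^1$ norm at most $(2t)^Cp^2$, which proves (\ref{decay}).
In the other cases, $G/\mathcal I$ is supported in an annulus of width at most $C/R$, with radii between $1$ and $Cb$.
This function and its bi-Laplacian are radial, and they are bounded by $(2t)^Cp^2$ and $(2t)^Cp^2R^4$, respectively.
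Applying the Bessel bound $|J_0(u)|\leq C(1+u)^{-1/2}$ to both proves (\ref{decay}).

We shall use $(2t)^Cp^2e^{0.6b^2}=(2t)^Cp^{0.8}\leq Cp^{3/4}$.
With $Q$ running over $1,2,4,\dots$, we shall also use
\begin{align}
A_R(u)&\leq C\sum_QA_R(Q)1_{\{u\leq Q\}},\nonumber\\
\sum_QA_R(Q)\leq\frac CR,\qquad
\sum_QA_R(Q)Q^{5/4}&\leq CR^{-1/4},\qquad
\sum_QA_R(Q)Q^2\leq CR^{1/2}.\label{dyadic}
\end{align}

\begin{proof}[Proof of Proposition \ref{window}]
Take $G$ of the third kind.
The probability belonging to $S$ is at most $\E\prod_{j\in S}G(y_j)$.
Insert (\ref{rep}), divide the integral into unit cubes, and use (\ref{cos}) and (\ref{decay}).
This gives
\[
\E\prod_{j\in S}G(y_j)\leq(Cp^{3/4})^k\sum_{z\in(\Z^2)^S}e^{-D(z)^2/100}\prod_{j\in S}A_R(|z_j|).
\]
By (\ref{l1}) and (\ref{dyadic}), the sum over $S$ is at most $(Cp^{3/4})^k(R^{-1}\delta^{-1}+R^{1/2}\delta^{4/5})^k$.
Both terms in the last bracket equal $\delta^{1/5}$.
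\end{proof}

\begin{proof}[Proof of Proposition \ref{cancel}]
Each $g_\ell$ equals $G-\E G(Y)$ with $G$ of the first or second kind.
Put $\mathcal E_w(y)=e^{iw\cdot y+w\cdot w/2}$, so that $\E\mathcal E_w(Y)=1$.
In (\ref{rep}), substitute Taylor's formula
\[
e^{iw\cdot y}=e^{-w\cdot w/2}\Big(1+iw\cdot y+\int_0^1(1-\theta)\,\partial_\theta^2\mathcal E_{\theta w}(y)\,d\theta\Big).
\]
The constant term gives $\E G(Y)$, and the linear term cancels under $w\mapsto-w$.
Thus
\begin{align}
g_\ell(y)=\E_\beta\int\!\!\int_0^1\Gamma(\xi)(1-\theta)e^{-w\cdot w/2}\,\partial_\theta^2\mathcal E_{\theta w}(y)\,d\theta\,d\xi.\label{rep2}
\end{align}

For $w',\eta\in(\mathbb C^2)^S$, we have $\E\prod_{j\in S}\mathcal E_{w'_j+\eta_j}(y_j)=e^{w'\cdot w'/2}\Phi_{w'}(\eta)$.
Take $w'_j=\theta_jw_j$, and let $z_j$ be an integer point nearest to $\theta_j\xi_j$.
The definition of $X(S,z)$ gives
\[
\Big|\E\prod_{j\in S}e^{-w_j\cdot w_j/2}\partial_{\theta_j}^2\mathcal E_{\theta_jw_j}(y_j)\Big|
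\leq X(S,z)\prod_{j\in S}2(1+|w_j|)^4e^{0.6b^2}e^{-(1-\theta_j)|\xi_j|^2/2}.
\]
We split the last exponential into two equal factors.
Dropping the index $j$, they satisfy
\[
e^{-(1-\theta)|\xi|^2/4}\leq e^{-|\xi-\theta\xi|^2/4}\leq Ce^{-|\xi-z|^2/8},\qquad
\int_0^1(1-\theta)(1+|w|)^4e^{-(1-\theta)|\xi|^2/4}d\theta\leq(2t)^C.
\]
Moreover, $\int A_R(|\xi|)e^{-|\xi-z|^2/8}d\xi\leq CA_R(|z|)$.
Hence (\ref{rep2}) and (\ref{decay}) yield
\[
\Big|\E\prod_{s=1}^kg_{\ell_s}(y_{j_s})\Big|\leq(Cp^{3/4})^k\sum_{z\in(\Z^2)^S}X(S,z)\prod_{s=1}^kA_{R_s}(|z_{j_s}|).
\]
Now (\ref{canceleq}) follows from (\ref{dyadic}), Minkowski's inequality and (\ref{l2}).
\end{proof}

\end{document}
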